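\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{Community Exploration: From Non-adaptive\\ to Adaptive Optimality by Sorting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In community exploration, an explorer makes $K$ visits to disjoint communities,
meets a random member on each visit, and is rewarded for the number of distinct
members met. Chen, Huang, Chen and Lui proved that the adaptive greedy policy is
optimal, using two inductions on value functions. We give a direct proof from
two observations. The expected reward of any policy is the expected sum of $K$
entries of one random matrix, and on every realization the greedy policy selects
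the $K$ largest entries. This is the classical argument for deteriorating
bandits, and it needs no value function, induction or exchange of steps. The
original proof also covers every non-decreasing function of the reward. We
obtain that extension by relocating a single visit.
\end{abstract}

\section{Introduction}
Imagine a recruiter who can afford $K$ interviews and can hold each one at any
of several campuses. An interview brings in a random student of the chosen
campus, possibly one she has already seen, and she wants to see as many
different students as she can. The obvious plan is to go each time to the campus
with the largest fraction of unseen students. Could she do better by planning
ahead?

This is the adaptive community exploration problem of Chen, Huang, Chen and
Lui~\cite{chen2018}, who were motivated by online advertising. Their main
optimality result~\cite[Theorem~2]{chen2018} says that she cannot: the greedy
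policy is exactly optimal. Their proof defines a value function on status
vectors and derives a recursion for it. One induction reduces the theorem to a
one-step inequality, and a second proves this inequality by expanding two
consecutive steps in both orders. Their proof for the non-adaptive problem, in
which all visits are fixed in advance, is far easier. It only observes that the
greedy method picks the $K$ largest entries of a matrix.

We show that the easy proof also settles the adaptive problem, once the matrix
is allowed to be random. Imagine that the outcomes of all possible visits are
drawn in advance, and record the fraction of community $i$ that is unmet just
before the $\tau$-th visit to it. These numbers do not depend on the policy, and
they do not increase with $\tau$. A policy only decides which $K$ of them to
collect, and the greedy policy collects the largest. The principle is a classical
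one in bandit theory~\cite{gittins1979,weber1992}; see
Section~\ref{sec:related}.

This note thus provides: (a) a direct proof that the adaptive greedy policy is
optimal, for all community sizes, budgets and tie-breaking rules
(Theorem~\ref{thm:adaptive}); and (b) a separate short proof of the extension to
non-decreasing functions of the reward, which~\cite{chen2018} establishes in the
course of its proof (Theorem~\ref{thm:monotone}). Neither proof relies on an
outside result.

\section{Problem Definition}
We use the model of~\cite{chen2018}. The communities $C_1,\dots,C_m$ are
disjoint, $C_i$ has $d_i\ge1$ members, and $\mu_i=1/d_i$. The budget is
$K\ge 1$. The \emph{item} $(i,\tau)\in[m]\times[K]$ stands for the $\tau$-th
visit to $C_i$, and $\Phi(i,\tau)$ is the member met on that visit. The
variables $\Phi(i,\tau)$ are independent, and each is uniform on its community.
An outcome of the whole array $\Phi$ is a \emph{realization}.

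At each of $K$ steps, a \emph{policy} $\pi$ chooses a community and explores its
next item. The choice is a function of the \emph{history}, that is, the sequence
of communities visited and members met so far. We write $S_\pi$ for the set of
$K$ items explored, and
\[
R_\pi=\bigl|\{\Phi(e):e\in S_\pi\}\bigr|
\]
for the reward. A policy is \emph{greedy} if it always chooses a community
maximizing the unmet fraction $1-\mu_ic_i$, where $c_i$ is the number of
distinct members of $C_i$ met so far. Ties may be broken in any way.

Our proofs treat deterministic policies. Randomized policies, including greedy
policies with random tie-breaking, are covered by conditioning on their random
seeds, which are independent of $\Phi$.

\section{Offline Optimization for Community Exploration}

\subsection{Non-adaptive Exploration}
We begin by isolating the observation behind the non-adaptive
result~\cite[Theorem~1]{chen2018}.

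\begin{lemma}\label{lem:sort}
Consider an $m\times K$ matrix with non-increasing rows. Repeat the following
$K$ times: look at the leftmost unselected entry of each row, and select a
largest of these. Then the selected entries have the largest sum among all sets
of $K$ entries.
\end{lemma}
\begin{proof}
Every unselected entry is at most the leftmost unselected entry of its row. So
each step selects a largest unselected entry of the whole matrix.
\end{proof}

A non-adaptive explorer fixes the number $k_i$ of visits to each $C_i$ in
advance. The greedy method starts from $\bm k=\bm 0$ and, $K$ times, increments
a coordinate maximizing $(1-\mu_i)^{k_i}$. We recall its analysis
from~\cite{chen2018} only for comparison.

\begin{theorem}\label{thm:nonadaptive}
The greedy allocation maximizes the expected reward among all non-adaptive
allocations.
\end{theorem}
\begin{proof}
The $\tau$-th visit to $C_i$ meets a new member with probability
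$(1-\mu_i)^{\tau-1}$. Apply Lemma~\ref{lem:sort} to the matrix of these numbers.
\end{proof}

\subsection{Adaptive Exploration}
For the main theorem, we replace these probabilities by conditional
probabilities.

\begin{theorem}\label{thm:adaptive}
For every greedy policy $\pi^g$ and every policy $\pi$, we have
$\E[R_\pi]\le\E[R_{\pi^g}]$.
\end{theorem}
\begin{proof}
Define a random $m\times K$ matrix, depending on $\Phi$ but not on the policy,
by
\[
X_{i,\tau}=1-\mu_i\,\bigl|\{\Phi(i,1),\dots,\Phi(i,\tau-1)\}\bigr|.
\]
Under any policy, if $(i,\tau)$ is the next item of $C_i$, then $X_{i,\tau}$ is
the current unmet fraction of $C_i$, because the communities are disjoint.

Condition on the history of $\pi$ before some step. This determines the item
$e=(i,\tau)$ to be explored, and it constrains $\Phi$ only on the items explored
earlier. So $\Phi(e)$ is still uniform on $C_i$, and it is a new member with
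conditional probability $X_e$. Taking expectations and summing over the $K$
steps gives, for every policy,
\begin{equation}\label{eq:reward}
\E[R_\pi]=\E\Bigl[\,\sum_{e\in S_\pi}X_e\Bigr].
\end{equation}

Now fix a realization. The rows of $X$ are non-increasing, and $\pi^g$ selects
entries of $X$ by the rule of Lemma~\ref{lem:sort}. Hence
\[
\sum_{e\in S_\pi}X_e\le\sum_{e\in S_{\pi^g}}X_e .
\]
Take expectations and apply~\eqref{eq:reward} to both sides.
\end{proof}

\noindent\textbf{Remarks.}
The passage from $R$ to $X$ is what makes a comparison on each realization
possible. Take $(d_1,d_2)=(2,3)$ and $K=3$. After one visit to each community,
the greedy policy returns to $C_2$. It may meet the same member again on a
realization where $C_1$ would have supplied a new one. So it does not always
have the largest reward, although it always has the largest sum of entries of
$X$.

The proof does not need uniform sampling. Suppose that visits to $C_i$ follow a
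distribution $P_i$ on $C_i$, and that only members of a set $A$ count. With
$X_{i,\tau}=P_i(A\setminus\{\Phi(i,1),\dots,\Phi(i,\tau-1)\})$, the same lines
show that it is optimal to visit the community with the largest such missing
mass. This recovers Lemma~2 of Bubeck, Ernst and Garivier~\cite{bubeck2013}.

\subsection{Non-decreasing Functions of the Reward}
Identity~\eqref{eq:reward} uses linearity of expectation, so a reward of the
form $f(R_\pi)$ needs another argument. The one below is independent of
Lemma~\ref{lem:sort} and Theorem~\ref{thm:adaptive}. It shows that a greedy
choice is worth making at some point, and that a visit which is certain to be
made may as well be made now.

\begin{theorem}\label{thm:monotone}
For every non-decreasing function $f$, every greedy policy $\pi^g$ and every
policy $\pi$, we have $\E[f(R_\pi)]\le\E[f(R_{\pi^g})]$.
\end{theorem}
\begin{proof}
Fix a history with at least one step left, and let $C_i$ have the largest unmet
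fraction. It suffices to find an optimal continuation that starts with $C_i$,
since an optimal policy can then be made to agree with $\pi^g$ at steps
$1,\dots,K$ in turn. There are finitely many continuations. Take an optimal one,
$\sigma$, and change it twice.

\emph{If $\sigma$ reaches its last step without having visited $C_i$, send that
step to $C_i$.} In this event $C_i$ still has the largest unmet fraction, since
its own is unchanged and no other has increased. The last step adds either $0$
or $1$ to the number of members met, and we have not lowered the conditional
probability that it adds $1$. As $f$ is non-decreasing, $\sigma$ remains
optimal. It now visits $C_i$ on every realization.

\emph{Visit $C_i$ at once, and set the result aside.} Then run $\sigma$, and
when it first asks for $C_i$, give it the stored result instead of making a
visit. On every realization this explores the same set of items as $\sigma$, so
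it uses the same budget and meets the same members. It is therefore an optimal
continuation that starts with $C_i$.
\end{proof}

\section{A Consequence for Online Learning}
When the sizes are unknown, the learning algorithm of~\cite{chen2018} runs the
greedy policy with lower confidence bounds $\nu_i$ in place of $\mu_i$. We do
not reprove the regret bounds of that paper. We note, however, that the
one-round inequality at the start of its non-adaptive analysis now carries over
to adaptive exploration.

\begin{corollary}\label{cor:online}
Let $0\le\nu_i\le\mu_i$ for all $i$. Suppose that $\pi$ always chooses a
community maximizing $1-\nu_ic_i$, and let $k_i$ be its random number of visits
to $C_i$. Then
\[
\E[R_{\pi^g}]-\E[R_\pi]\le\sum_{i=1}^m(\mu_i-\nu_i)\,\E\binom{k_i}{2}.
\]
\end{corollary}
\begin{proof}
Define $Y$ as we defined $X$, with $\nu_i$ in place of $\mu_i$. Then
$0\le Y_{i,\tau}-X_{i,\tau}\le(\tau-1)(\mu_i-\nu_i)$. The rows of $Y$ are
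non-increasing, and $\pi$ selects entries of $Y$ by the rule of
Lemma~\ref{lem:sort}. So on every realization,
\[
\sum_{e\in S_{\pi^g}}X_e\le\sum_{e\in S_{\pi^g}}Y_e\le\sum_{e\in S_\pi}Y_e
\le\sum_{e\in S_\pi}X_e+\sum_{i=1}^m(\mu_i-\nu_i)\binom{k_i}{2}.
\]
Take expectations and apply~\eqref{eq:reward}.
\end{proof}

\section{Related Work}\label{sec:related}
The statements of Theorems~\ref{thm:nonadaptive}--\ref{thm:monotone} are from
Chen et al.~\cite{chen2018}, whose adaptive proof is in their Appendix~B.1.
Bubeck, Ernst and Garivier~\cite[Lemma~2]{bubeck2013} had earlier shown that the
greedy policy is optimal in expectation for their optimal discovery problem,
which contains the setting of Theorem~\ref{thm:adaptive}. As Chen et al.\ point
out, that proof uses a similar induction. These are the two earlier proofs known
to us. Our matrix $X$ is the array of missing masses in~\cite{bubeck2013}, which
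is also used there to compare waiting times on a fixed realization.

The principle behind our proof of Theorem~\ref{thm:adaptive} is not new. Bandits
whose reward rates never increase are called \emph{deteriorating}, and the
optimality of myopic play for them is classical; see Gittins~\cite{gittins1979},
and~\cite[Remark~4.2]{bao2018} for a recent statement. Weber's proof of the
Gittins index theorem~\cite{weber1992} rests on merging random non-increasing
sequences that do not depend on the policy, and this is the idea we borrow.
Heidari, Kearns and Roth~\cite{heidari2016} and Levine, Crammer and
Mannor~\cite{levine2017} treat finite horizons when the mean reward is a fixed
non-increasing function of the number of pulls. Russo and
Shyamalkumar~\cite{russo2007} remark, for a different sampling problem, that an
argument like Weber's can replace their inductive proof of greedy optimality.
Our contribution here is to observe that community exploration has this
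structure, so that the adaptive theorem follows from the same lemma as the
non-adaptive one.

The proof of Theorem~\ref{thm:monotone} belongs to the family of interchange
arguments, which are also standard for bandits (see, e.g.,~\cite{varaiya1985}).
The proof in~\cite{chen2018} interchanges adjacent steps inside a recursion for
the greedy value function. Moving a visit to the front all at once removes the
value function, its recursion, the inner induction and the two-step expansions.
The only comparison left concerns the final visit.

\section{Future Work}
We have derived the non-adaptive and adaptive optimality theorems from one
sorting lemma, applied to $\E[X]$ and to $X$ respectively. If $\mathrm{top}_K$
denotes the sum of the $K$ largest entries of a matrix, the advantage of
adaptive over non-adaptive exploration is therefore exactly
$\E[\mathrm{top}_K(X)]-\mathrm{top}_K(\E[X])$. Chen et al.\ proposed studying
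this gap, and the formula may help to estimate it. Another question is whether
Corollary~\ref{cor:online} leads to sharper regret bounds for adaptive
exploration.

\end{document}
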